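\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Hypergraph Laplacian equations and non-Euclidean distances]
{Spiky solutions of hypergraph Laplacian equations with non-Euclidean distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{35R02, 35J60, 52A21, 65D05}
\keywords{Hypergraph, semi-supervised learning, normed space, spiky solution}

\begin{abstract}
The simplified hypergraph Laplacian equation of Shi and Burger is free of spikes in every dimension when its hyperedges are Euclidean balls. We show that this depends on the distance. For the Chebyshev distance in dimension $d\ge20$, the solutions become constant away from the labels. The same happens in high dimensions for the Manhattan distance and for every $\ell^q$ distance with $q>2$. The largest distortion of the Euclidean norm that never produces spikes is $1+\Theta(1/d)$. For an arbitrary norm, spikes are removed by enlarging the balls on which maxima and minima are taken. The necessary factor is governed, up to universal constants, by the Gaussian mean of the norm.
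\end{abstract}

\maketitle

\section{Introduction}

A hypergraph on a point cloud $V\subset\R^d$ is usually built from a distance: each point $x$ generates the hyperedge $e_x$ of all points within distance $\eps$ of it. In semi-supervised learning, labels given on a small set $L\subset V$ are then extended to $V$. The main danger is a spiky solution, which is almost constant on $V\setminus L$ and matches the labels only by jumps.

For energy methods, the remedy is a large exponent. Both the graph $p$-Laplacian regularization \cite{ST} and the hypergraph regularization $\sum_e(\max_eu-\min_eu)^p$ of \cite{Hein} approximate a $W^{1,p}$ energy, and isolated labels survive for $p>d$ and suitable $\eps$ \cite{ST,SB1}. The space $W^{1,p}$, and hence this critical exponent, does not depend on the norm of $\R^d$.

Shi and Burger \cite{SB} replaced the hypergraph regularization by an equation that is much cheaper to solve. In the case $p=2$, which they use in all experiments, it is
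\begin{equation}\label{eq:SB}
 \sum_{e\ni x}\Big(\max_eu+\min_eu-2u(x)\Big)=0,\qquad x\in V\setminus L.
\end{equation}
They observed that it suppresses spikes. An explanation was given by Shi \cite{Shi}, whose work is the closest to ours. For Euclidean balls, the continuum limit of \eqref{eq:SB} is the $(d+4)$-Laplacian, and $d+4$ always exceeds $d$. Shi also allows the extrema to be taken over balls of radius $\kappa\eps$, which gives the exponent $2+(d+2)\kappa^2$. The condition $p>d$ plays the same role for tug-of-war with noise \cite{PS} and for game-theoretic learning on graphs \cite{Calder}.

We ask whether \eqref{eq:SB} still suppresses spikes when the hyperedges are built from another norm. To our knowledge this has not been considered. The answer is negative, and we prove the following.
\begin{itemize}
\item The labels are lost for the $\ell^\infty$ distance whenever $d\ge20$. For large $d$ they are also lost for $\ell^q$ if $q>2$, if $q$ is slightly below $2$, or if $q$ is equal or close to $1$ (Theorem \ref{th:lq}).
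\item The labels are kept by every norm whose distortion from a Euclidean norm is less than $\sqrt{1+1/(d+1)}$. They are lost for an explicit norm with distortion $1+C/d$ (Theorem \ref{th:near}).
\item For any norm, let $M$ be the expected norm of a centered Gaussian vector having the covariance of the unit ball. The labels are lost if $\kappa\le M/2-2$ and kept if $\kappa\ge13M$ (Theorem \ref{th:M}).
\end{itemize}
We do not settle a compact range of exponents $q$ inside $(1,2)$.

The Euclidean result has little room to spare, since the fundamental solution of the $(d+4)$-Laplacian is $|x|^{4/(d+3)}$. For other norms we have no formula for a fundamental solution, and most of the work lies in constructing barriers.

In section 2 we reduce the problem to the existence of barriers and treat general norms. Section 3 deals with the $\ell^q$ distances, and section 4 concludes.

\section{Hypergraph Laplacian equations for a general norm}

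Let $d\ge2$. Let $\|\cdot\|$ be a norm on $\R^d$ with closed unit ball $K$, and let $|\cdot|$ be the Euclidean norm. We write
\[
 h(y)=\max_{\xi\in K}\xi\cdot y,\qquad K(y)=\{\xi\in K:\xi\cdot y=h(y)\}.
\]
The random vector $Z$ is uniform on $K$, and $\Sigma$ is its covariance matrix. Symmetric matrices are identified with bilinear forms.

\subsection{The equation and its consistency}

We work on the torus $\T^d$. The closed balls $B(x,r)$ of the induced distance are identified with subsets of $\R^d$ when $r$ is small. Let $V_n\subset\T^d$ have $n$ points. Assume that there are maps $T_n:\T^d\to V_n$ pushing the Lebesgue measure to the uniform measure on $V_n$, with
\begin{equation}\label{eq:A}
 \sup_x\|T_nx-x\|\le\delta_n,\qquad \eps_n\to0,\qquad \delta_n/\eps_n^2\to0.
\end{equation}
This is the regime of \cite{Shi}. For independent uniform samples and $d\ge3$, one can almost surely take $\delta_n=O((\log n/n)^{1/d})$ \cite{GS}. Every ball of radius $\delta_n$ contains a vertex. We often omit the index $n$ from $\eps_n$ and $\delta_n$.

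Fix a finite nonempty set $L=\{x_i\}\subset\T^d$ and labels $\ell_i\in\R$. The labeled vertices are $L_n=\{x_i^n\}\subset V_n$, where $x_i^n\to x_i$. For $\kappa>0$ and $e_x=V_n\cap B(x,\eps)$, define
\[
 \mathcal T_nu(x)=\frac1{2|e_x|}\sum_{y\in e_x}
 \Big(\max_{V_n\cap B(y,\kappa\eps)}u+\min_{V_n\cap B(y,\kappa\eps)}u\Big).
\]
The equation is
\begin{equation}\label{eq:main}
 u_n=\mathcal T_nu_n\ \text{ on }V_n\setminus L_n,\qquad u_n(x_i^n)=\ell_i.
\end{equation}
For $\kappa=1$ this is \eqref{eq:SB}, because $x\in e_y$ if and only if $y\in e_x$. Brouwer's theorem gives a solution with values in $[\min\ell_i,\max\ell_i]$, and $u_n$ denotes any such solution.

\begin{definition}
The pair $(K,\kappa)$ loses labels if, for all data as above, the oscillation of $u_n$ on each compact subset of $\T^d\setminus L$ tends to zero. It keeps labels if, for all such data, there are $C,\alpha>0$ with
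\[
 |u_n(x)-\ell_i|\le C(\|x-x_i^n\|+\eps_n)^\alpha
\]
for all $i$, all $x\in V_n$ and all large $n$.
\end{definition}

We compare $\mathcal T_n$ with the operators
\begin{align*}
 \mathcal S_\eps\varphi(x)&=\tfrac12\E\Big[\max_{B(x+\eps Z,\kappa\eps)}\varphi+\min_{B(x+\eps Z,\kappa\eps)}\varphi\Big],\\
 \LL\varphi&=\tr(\Sigma D^2\varphi)+\kappa^2\max_{\xi\in K(\nabla\varphi)}D^2\varphi(\xi,\xi).
\end{align*}

\begin{lemma}\label{le:cons}
Let $n$ be large and $x\in V_n$.
\begin{enumerate}
\item[(a)] There is a random vector $z$, coupled with $Z$, such that $x+z$ is uniform on $e_x$, $\|z-\eps Z\|\le2\eps$ and $\E\|z-\eps Z\|\le C\delta$.
\item[(b)] $|\mathcal T_n\varphi(x)-\mathcal S_\eps\varphi(x)|\le C\delta\operatorname{Lip}(\varphi;B(x,(1+\kappa)\eps))$.
\item[(c)] If $\varphi$ is $C^2$ near $x_0$ and $x_\eps\to x_0$, then
$\limsup_{\eps\to0}2\eps^{-2}(\mathcal S_\eps\varphi-\varphi)(x_\eps)\le\LL\varphi(x_0)$.
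\end{enumerate}
\end{lemma}

\begin{proof}
The set $T_n^{-1}(e_x)$ lies between $B(x,\eps-\delta)$ and $B(x,\eps+\delta)$. A uniform point $X$ of this set can therefore be made equal to $x+\eps Z$ outside an event of probability $C\delta/\eps$. Taking $x+z=T_nX$ proves (a).

Each point of $B(y,\kappa\eps)$ is within $2\delta$ of a vertex of that ball. Together with (a), this gives (b).

For (c), let $y=x_\eps+\eps Z$ and let the maximum on $B(y,\kappa\eps)$ be attained at $y+\kappa\eps\xi$. Bound the minimum by $\varphi(y-\kappa\eps\xi)$ and use Taylor's formula. The first-order terms have mean zero, and every limit point of such vectors $\xi$ belongs to $K(\nabla\varphi(x_0))$.
\end{proof}

The next proof takes extrema over balls, as in \cite{AS}. It is an analytic version of the cancellation strategy of \cite{LPS}.

\begin{lemma}\label{le:lip}
On each compact subset of $\T^d\setminus L$, we have
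$|u_n(x)-u_n(x')|\le C(\|x-x'\|+\eps_n)$ for large $n$.
\end{lemma}

\begin{proof}
For $x\in\T^d$ and $s\in\R$, let $O(x,s)$ be the oscillation of $u_n$ on $V_n\cap B(x,s)$, with value $0$ if this set is empty. Suppose that the set is nonempty and has no labeled vertex. Let $x^+$ and $x^-$ be points of maximum and minimum on it. Apply Lemma \ref{le:cons}(a) at $x^\pm$ with the same $Z$, and put
\[
 \bar x=x+\eps Z,\qquad B^\pm=B(x^\pm+z^\pm,\kappa\eps),\qquad
 \omega=2\delta+\max_\pm\|z^\pm-\eps Z\|.
\]
Then $0\le\omega\le C\eps$ and $\E\omega\le C\delta$. With extrema taken over vertices,
\begin{align*}
 \max_{B^+}u_n-\min_{B^-}u_n&\le O(\bar x,s+\kappa\eps+\omega),\\
 \min_{B^+}u_n-\max_{B^-}u_n&\le O(\bar x,s-\kappa\eps+\omega).
\end{align*}
The first inequality follows from inclusion. For the second, let $s'=s-\kappa\eps+\omega$. The centers of $B^\pm$ are within $(s'-\delta)+(\kappa\eps-\delta)$ of $\bar x$. If $s'\ge\delta$, each set $B^\pm\cap B(\bar x,s')$ contains a ball of radius $\delta$, hence a vertex. If $s'<\delta$, both balls contain $B(\bar x,\delta)$ and the left side is nonpositive. Thus \eqref{eq:main} yields
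\begin{equation}\label{eq:osc}
 O(x,s)\le\E\,O(x+\eps Z,s\pm\kappa\eps+\omega),
\end{equation}
with an independent fair sign. For an empty set this holds with $\omega=0$.

Let $r$ be small and $B(x_0,4r)\cap L_n=\emptyset$. Put $R=B(x_0,r)\times[0,r]$ and
\[
 W(x,s)=C_1\big(|x-x_0|^2+C_2(s+\kappa\eps)(4r-s-\kappa\eps)\big),\qquad C_2\kappa^2>\tr\Sigma.
\]
By \eqref{eq:A}, the random step in \eqref{eq:osc} decreases the mean of $W$ by at least $c\eps^2$. For large $C_1$, we have $W\ge O$ at all points outside $R$ that can be reached from $R$ in one step. If $m=\sup_R(O-W)$ were positive, \eqref{eq:osc} would give $m\le m-c\eps^2$. Hence $O(x_0,s)\le C(s+\eps)$ for $0\le s\le r$.
\end{proof}

\subsection{Two barrier criteria}

The hypotheses of the next two propositions are invariant under linear changes of coordinates. We may therefore replace $K$ by a linear image when verifying them.

\begin{proposition}\label{pr:lose}
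Let $w:\R^d\setminus\{0\}\to\R$ be continuous and tend to $+\infty$ at $0$. Suppose that at each $x\ne0$ it is touched from above by a $C^2$ function $\varphi$ with $\LL\varphi(x)<0$. Then $(K,\kappa)$ loses labels.
\end{proposition}

\begin{proof}
By Lemma \ref{le:lip}, every subsequence of $u_n$ has a further subsequence converging locally uniformly to a bounded continuous function $u$ on $\T^d\setminus L$. It suffices to show that $u$ is constant.

If $u-\varphi$ has a local maximum at $x_0$, then $\LL\varphi(x_0)\ge0$. This is the argument of \cite{BS}. After adding a quartic term to $\varphi$, we find vertices $z_n\to x_0$ that maximize $u_n-\varphi$ on a fixed neighborhood. Monotonicity gives $\mathcal T_n\varphi(z_n)\ge\varphi(z_n)$, and Lemma \ref{le:cons} applies.

Consequently, for $\eta>0$, the function $u-\eta w(\cdot-x_i)$ has no local maximum in a small punctured ball around $x_i$. It tends to $-\infty$ at the center. Letting $\eta\to0$, we see that $u$ is bounded on this ball by its maximum on the boundary. So $u$ attains its supremum in $\T^d\setminus L$.

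We finish with Hopf's argument. Since $\T^d\setminus L$ is connected, a nonconstant $u$ admits a closed Euclidean ball, with center $a$, on which $u=\sup u$ only at one boundary point $x_0$. For large $\lambda$, the function $\varphi=-e^{-\lambda|x-a|^2}$ satisfies $\LL\varphi<0$ near $x_0$, because $\Sigma$ is positive definite. For small $\eta$, the function $u-\eta\varphi$ has a local maximum there. This is a contradiction.
\end{proof}

We shall often take $w=-\log N$, where $N$ is positive and $C^2$ away from $0$ and is homogeneous of degree one. For $\kappa=1$, the hypothesis then says that
\begin{equation}\label{eq:N}
 N\tr(\Sigma D^2N)+N\min_{\xi\in K(\nabla N)}D^2N(\xi,\xi)-\Sigma(\nabla N,\nabla N)-h(\nabla N)^2
\end{equation}
is positive. If $N$ is convex, the second term may be dropped.

\begin{proposition}\label{pr:keep}
Let $w$ be positive and locally Lipschitz away from $0$, and homogeneous of degree $\alpha\in(0,1)$. Suppose that $\mathcal S_\eps w\le w-c\eps^2$ on $\partial K$ for some $c>0$ and all small $\eps$. Then $(K,\kappa)$ keeps labels, with exponent $\alpha$.
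\end{proposition}

\begin{proof}
Move $x_i^n$ to the origin. Put $v=u_n-\ell_i$ and $m(s)=\max_{V_n\cap B(0,s)}v\ge0$. Fix a small $r$ such that $B(0,2r)$ contains no other labeled vertex. By scaling and Lemma \ref{le:cons}(b), there is a constant $R$ such that
\[
 \mathcal T_nw-w\le-c\eps^2\|x\|^{\alpha-2}+C\delta\|x\|^{\alpha-1}<0
 \qquad\text{for }R\eps\le\|x\|\le r.
\]
So the maximum of $v-C'w$ on $V_n\cap B(0,2r)$ is not attained in this annulus. For large $C'$ we obtain
\begin{equation}\label{eq:ann}
 v\le m(R\eps)+C'w\qquad\text{on }V_n\cap B(0,2r).
\end{equation}

Let $m^*=m((R+1+\kappa)\eps)$. For each vertex $x$, a fixed positive fraction of the points $y\in e_x$ satisfy $\|y-x\|\le\kappa\eps/4$. For these $y$, the ball $B(y,\kappa\eps)$ contains a vertex of norm at most $(\|x\|-\kappa\eps/2)_+$. Hence \eqref{eq:main} gives a constant $c_1\in(0,1)$ with
\[
 m^*-m(s)\ge c_1\big(m^*-m((s-\kappa\eps/2)_+)\big),\qquad0\le s\le R\eps.
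\]
As $m(0)=0$, a bounded number of iterations yields $m^*-m(R\eps)\ge c_2m^*$. The left side is $O(\eps^\alpha)$ by \eqref{eq:ann}. Thus $m(R\eps)=O(\eps^\alpha)$, and \eqref{eq:ann} is the required upper bound. The same argument applies to $-u_n$.
\end{proof}

\subsection{Norms close to the Euclidean norm}

Let $B_2$ be the Euclidean unit ball. Write $x=(x_1,x')$ and consider a ball with a thin equatorial band shaved off,
\[
 K_a=\{x:|x|^2\le1+a^2,\ |x'|\le1\}.
\]
It satisfies $B_2\subset K_a\subset\sqrt{1+a^2}\,B_2$.

\begin{theorem}\label{th:near}
\begin{enumerate}
\item[(a)] If $B_2\subset K\subset\sqrt{1+a^2}\,B_2$ and $a^2<1/(d+1)$, then $(K,1)$ keeps labels.
\item[(b)] There is a universal constant $C_0$ such that $(K_a,1)$ loses labels whenever $C_0/d\le a^2\le1/6$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $\tr\Sigma\le(1+a^2)\E\|Z\|^2=(1+a^2)d/(d+2)$ and $h\ge|\cdot|$. For $w=|x|^\alpha$ and $|x|=1$, it follows that
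\[
 \alpha^{-1}\LL w\le(1+a^2)\frac{2d+2}{d+2}-2+\alpha.
\]
This is negative for small $\alpha$. By Lemma \ref{le:cons}(c) and compactness, Proposition \ref{pr:keep} applies.

(b) Here $\Sigma=\operatorname{diag}(\sigma_1^2,\sigma^2,\dots,\sigma^2)$. The density of $|Z'|$ is proportional to $\rho^{d-2}\sqrt{1+a^2-\rho^2}$ on $[0,1]$, and its ratio to the density for $a=0$ is increasing. The density of $Z_1$ is constant on $[-a,a]$. Therefore
\[
 \frac1{d+2}\le\sigma^2\le\frac1{d-1},\qquad \frac{a^2}3\le\sigma_1^2\le a^2+\frac3d.
\]
In particular $a^2+2\sigma_1^2\le1$ if $C_0\ge6$. Moreover $K_a\subset B_2+[-a,a]\times\{0\}$, so $h(y)\le|y|+a|y_1|$.

Fix a smooth odd function $\chi$ such that $\chi(t)=c\sinh7t$ on $[0,5]$, and $\chi(t)/t$ is nondecreasing for $t>0$ and constant for $t\ge6$. Let $W(t)=\int_0^t\chi$. Then $t\chi-2W$ is nonnegative, and constant for $t\ge6$. By scaling $\chi$, we fix $c>0$ so small that $\chi(t)/t\le1/8$ and $t\chi-2W\le1$. Define
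\[
 N(x)^2=\rho^2\big(1+2a^2W(t)\big),\qquad \rho=|x'|,\quad t=\frac{x_1}{a\rho}.
\]
Near the axis $\rho=0$ this is a positive definite quadratic form, so $N$ is smooth away from $0$.

We compute at $\rho=1$ and $t>0$. Put $b=1-a^2(t\chi-2W)\in[5/6,1]$. Then
\[
 N^2=b+a^2t\chi,\qquad N_1=\frac{a\chi}N,\qquad N_\rho=\frac bN,\qquad NN_{11}=\chi'-N_1^2.
\]
Since $N_1^2\le\chi/t\le\chi'$ and $N_\rho>0$, the function $N$ is convex. Also
\[
 b-|\nabla N|^2=a^2\chi\,(bt-\chi)/N^2\ge0.
\]
Thus \eqref{eq:N}, without its second term, is at least
\begin{align*}
 &\sigma^2(d-2)b-\sigma^2+\sigma_1^2\chi'-|\nabla N|^2-2aN_1-(a^2+2\sigma_1^2)N_1^2\\
 &\qquad\ge-\frac6d+a^2\Big[\frac{\chi'}3+\frac\chi N\Big(\frac t{2N}-2\Big)\Big],
\end{align*}
where we used $bt-2\chi\ge t/2$. For $t\le5$, the bracket is at least $\chi'/3-2\chi\ge c/3$. For $t\ge5$, we have $N^2\le1+t^2/48\le t^2/16$, and the bracket is at least $\chi'/3\ge c/3$. The bound extends to all $x\ne0$ by symmetry, homogeneity and continuity. We take $C_0=19/c$.
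\end{proof}

\subsection{The radius required by an arbitrary norm}

Let $G$ be a centered Gaussian vector with covariance $\Sigma$, and let $M=\E\|G\|$. This number is unchanged by linear transformations of $K$.

\begin{theorem}\label{th:M}
The pair $(K,\kappa)$ loses labels if $0<\kappa\le M/2-2$. It keeps labels if $\kappa\ge13M$, with an exponent independent of $K$ and $d$.
\end{theorem}

For the cube, $M\sim\sqrt{(2/3)\log d}$. The mean-norm estimate for isotropic bodies (see \cite{Biz} and the work of Bizeul--Klartag and Letwin used there) gives $M\le C\sqrt{\log d}$ for every $K$. Hence the smallest $\kappa$ that works for all norms on $\R^d$ has order $\sqrt{\log d}$.

\begin{proof}
Assume that $\Sigma=I$, and let $\Phi(x)=\E\|x+G\|$. This function is smooth, even and convex, and $h(\nabla\Phi)\le1$. For all $y$,
\[
 |y|^2=\E(y\cdot Z)^2\le h(y)^2,\qquad \sqrt{2/\pi}\,|y|=\E|y\cdot G|\le Mh(y).
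\]
Gaussian integration by parts gives $D^2\Phi=\E[G\otimes(\nabla\|\cdot\|)(x+G)]$. With Euler's identity for the norm, we obtain
\begin{equation}\label{eq:Phi}
\begin{gathered}
 |\nabla\Phi|^2\le\min\{1,\tfrac\pi2M^2\},\qquad 0\le D^2\Phi\le I,\qquad\Delta\Phi\le M,\\
 \Delta\Phi+x\cdot\nabla\Phi=\Phi\ge\max\{M,\|x\|\}.
\end{gathered}
\end{equation}

\emph{Small $\kappa$.} Put $m=M/2$ and $v(x)=\min_{\tau\in\R}\{m\tau+\Phi(e^{-\tau}x)\}$. For $x\ne0$, the expression is convex and coercive in $\tau$, and its second derivative at a critical point is at least $m$. So $v$ is smooth, and $v(\lambda x)=v(x)+m\log\lambda$. By scaling, it suffices to consider points where the minimizer is $\tau=0$.

At such a point let $y=\nabla\Phi$ and $H=D^2\Phi$. Then $x\cdot y=m$, $\nabla v=y$ and, by the Cauchy--Schwarz inequality,
\[
 D^2v=H-\frac{(y+Hx)^{\otimes2}}{m+H(x,x)}\ge H_0-\frac{y^{\otimes2}}m,\qquad
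 H_0=H-\frac{(Hx)^{\otimes2}}{H(x,x)}\ge0.
\]
Here $H_0=H$ if $Hx=0$. By \eqref{eq:Phi}, $\tr H_0\ge\tr H-1\ge m-1$. Therefore
\[
 -\LL(-v)\ge m-1-\frac{1+\kappa^2}m,
\]
which is positive for $m\ge\kappa+2$. Proposition \ref{pr:lose} applies to $w=-v$.

\emph{Large $\kappa$.} We again use the cancellation idea of \cite{LPS}. Let $\beta=1/50$, $D(z,s)=(4\Phi(z)^2+s^2)^{1/2}$, $F=D^\beta$ and
\[
 w(x)=\min_{t>0,\ z\in\R^d}t^{7\beta/8}F(z,\|x/t-z\|).
\]
In this expression $D\ge\max\{2M,2\|z\|,\|x/t\|/2\}$. Hence the minimum is attained, locally uniformly for $x\ne0$, in a compact set. So $w$ is positive and locally Lipschitz away from $0$. It is homogeneous of degree $7\beta/8$.

Every ray contains a point $x$ with a minimizer $(1,z)$. Put $s=\|x-z\|$. The variations $(t,z/t)$ and $(1,(1-\eta)z)$, $\eta>0$, give
\[
 \tfrac78D^2=4\Phi\,z\cdot\nabla\Phi+s^2,\qquad
 4\Phi\,z\cdot\nabla\Phi\le s\|z\|\le s\Phi\le\tfrac14D^2.
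\]
Thus $s^2\ge\frac58D^2$. By \eqref{eq:Phi}, the first identity also gives $D^2/8=4\Phi\Delta\Phi\le2DM$. Hence $2M\le D\le16M$, and at $(z,s)$,
\[
 \Delta_zF+\kappa^2F_{ss}\le\beta D^{\beta-2}\Big[(32+2\pi)M^2-\kappa^2\Big(\frac14-\frac58\beta\Big)\Big].
\]
The bracket is at most $-M^2$ if $\kappa\ge13M$.

We have $w(x')\le F(z+\eps Z,\|x'-z-\eps Z\|)$ for all $x'$. On $B(x+\eps Z,\kappa\eps)$, the last norm ranges over $[s-\kappa\eps,s+\kappa\eps]$. Consequently,
\[
 \mathcal S_\eps w(x)\le\tfrac12\sum_\pm\E F(z+\eps Z,s\pm\kappa\eps)\le w(x)-c\eps^2.
\]
The constants are uniform over all rays, because $z$ is bounded and $M\le s\le16M$. Finally $D/4\le s-\Phi\le\|x\|\le2D$, so we can rescale to $\partial K$ and apply Proposition \ref{pr:keep}.
\end{proof}

\section{The $\ell^q$ distances}

We return to the original equation \eqref{eq:SB}, so $\kappa=1$.

\begin{theorem}\label{th:lq}
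Let $K$ be the unit ball of $\ell^q$ in $\R^d$.
\begin{enumerate}
\item[(a)] If $q=\infty$ and $d\ge20$, then $(K,1)$ loses labels.
\item[(b)] There are $1<q_1\le q_2<2$ with the following property. For each
$q\in[1,q_1)\cup(q_2,2)\cup(2,\infty)$, the pair $(K,1)$ loses labels for all $d\ge d_0(q)$.
\end{enumerate}
\end{theorem}

\subsection{The Chebyshev distance}

The proof leads to a cone of the kind that occurs in Brownian pursuit. Estimating its first eigenvalue by a Faber--Krahn inequality is an idea from that literature \cite{LS,RT}.

\begin{proof}[Proof of Theorem \ref{th:lq}(a)]
For $K=[-1,1]^d$ we have $\Sigma=I/3$. Let $\mathbf 1=(1,\dots,1)$, $A=I/3+\mathbf 1^{\otimes2}$ and $Q=[0,\infty)^d$. With independent standard normal variables $G_i$, the normalized solid angle of $A^{-1/2}Q$ is
\[
 p_d=\PP\Big(\max_{1\le i\le d}G_i\le\sqrt3\,G_0\Big)\le p_{20}.
\]
Let $\mathcal N$ be the normal distribution function. Ehrhard's inequality \cite{Eh} says that $\mathcal N^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Hence $t\mapsto\mathcal N^{-1}(\mathcal N(t)^{20})$ is concave. Its zero $m$ lies in $(1.82,1.83)$, since
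\[
 \mathcal N(1.82)<0.9657<2^{-1/20}<0.9663<\mathcal N(1.83).
\]
Its slope there is $b=20\cdot2^{-19/20}e^{-m^2/2}>1.87$. Bounding the function by its tangent, and using $m^2>3.31>3+b^{-2}$, we get
\[
 p_{20}\le\E\,\mathcal N\big(b(\sqrt3G_0-m)\big)=\mathcal N\big(-m/\sqrt{3+b^{-2}}\big)<\mathcal N(-1).
\]

The spherical cap $\{x_1>d^{-1/2}\}$ has first Dirichlet eigenvalue $2d$, with eigenfunction $dx_1^2-1$. Its normalized measure is $\E\,\mathcal N(-\sqrt X)$, where $X$ is the average of $G_2^2,\dots,G_d^2$. By Jensen's inequality this is at least $\mathcal N(-1)$.

Choose a smooth spherical domain that contains the closed section of $A^{-1/2}Q$ and has smaller measure than this cap. Caps minimize the first eigenvalue among domains of given measure \cite[Chapter IV]{Ch}. So the eigenvalue of our domain is $\nu(\nu+d-2)$ with $\nu>2$. Extend its eigenfunction with degree $2-d-\nu$ and change variables. We obtain a smooth $g>0$ on a conical neighborhood of $Q\setminus\{0\}$, homogeneous of degree less than $-d$, with $\tr(AD^2g)=0$.

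The function
\[
 \varphi(x)=\int_Qg(x+z)\,dz
\]
is smooth near $Q\setminus\{0\}$, has degree $2-\nu<0$, and solves the same equation. Integration in $z_i$ shows that $\partial_i\varphi<0$. Hence $K(\nabla\varphi)=\{-\mathbf 1\}$ and
\[
 \LL\sqrt\varphi=-\tfrac14\varphi^{-3/2}A(\nabla\varphi,\nabla\varphi)<0.
\]
Let $w(x)=\varphi(|x_1|,\dots,|x_d|)^{1/2}$. Since $\varphi$ decreases in each variable, $\sqrt\varphi$ touches $w$ from above at every point of $Q\setminus\{0\}$. The other orthants follow by symmetry, and Proposition \ref{pr:lose} applies.
\end{proof}

\subsection{Barriers from sorted coordinates}

Let $1\le q<\infty$, with conjugate exponent $q'$, and normalize $K=\{x:\sum_i|x_i|^q\le d\}$. Then $\Sigma=\sigma^2I$, and Dirichlet's integral gives
\[
 \sigma^2=d^{2/q}\frac{\Gamma(3/q)\Gamma(1+d/q)}{\Gamma(1/q)\Gamma(1+(d+2)/q)}
 \longrightarrow m_q:=q^{2/q}\frac{\Gamma(3/q)}{\Gamma(1/q)}\qquad(d\to\infty).
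\]

Let $\Theta$ be convex, coercive and $C^2$, with $\Theta(0)<1$, and let $N$ be the gauge of $\{\Theta\le1\}$. On $\{\Theta=1\}$ put
\[
 y=\nabla\Theta,\qquad H=D^2\Theta,\qquad z=x\cdot y>0,\qquad P=I-xy^T/z.
\]
Implicit differentiation gives $\nabla N=y/z$ and $D^2N=P^THP/z$. As $P$ is the identity on $y^\perp$, the product of \eqref{eq:N} and $z^2$ is at least
\begin{equation}\label{eq:lux}
 z\sigma^2(\tr H-\lambda_{\max}(H))+z\min_{\xi\in K(y)}H(P\xi,P\xi)-\sigma^2|y|^2-h(y)^2.
\end{equation}

Our functions $\Theta$ are built from smoothed Lorentz norms, that is, weighted sums of the sorted $|x_i|$. A \emph{profile} is a nonzero concave function $\Psi\in C^2[0,1]$ with $\Psi(0)=0$ and $\Psi(1-u)=\Psi(u)$. Fix $\eta>0$ and a smooth even probability density $\varrho$ supported in $[-\eta,\eta]$. For $x\in\R^d$ let
\[
 X=\pm x_\iota+\zeta,
\]
where the fair sign, the uniform index $\iota$ and the variable $\zeta$ with density $\varrho$ are independent. Put $F(t)=\PP(X>t)$, $f=-F'$ and
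\[
 \Phi(x)=\int_\R\Psi(F(t))\,dt,\qquad \mathcal D(x)=\int_\R|\Psi''(F(t))|f(t)^2\,dt.
\]

\begin{lemma}\label{le:lor}
The function $\Phi$ is positive, convex, coercive and $C^2$. It satisfies
\[
 |\Phi-x\cdot\nabla\Phi|\le\eta\Psi'(0),\qquad h(\nabla\Phi)\le\|\Psi'\|_{L^{q'}(0,1)},
\]
\[
 |\nabla\Phi|^2+\lambda_{\max}(D^2\Phi)+|\Delta\Phi-\mathcal D|\le C/d,
\]
where $C$ depends only on $\Psi$ and $\varrho$. For every continuous $\chi\ge0$ on $[0,1]$ vanishing at the endpoints,
\begin{equation}\label{eq:CS}
 \mathcal D\int_\R\chi(F)\,dt\ge\Big(\int_0^1\sqrt{|\Psi''|\chi}\,du\Big)^2.
\end{equation}
\end{lemma}

\begin{proof}
The function $Y=\Psi'\circ F$ is odd and nondecreasing, and $Y(X)$ has the law of $\Psi'$ on $(0,1)$. Integration by parts gives $\Phi=\E[XY(X)]$. By the rearrangement inequality, $\Phi$ is the maximum of $\E[X\tilde Y]$ over all $\tilde Y$ with this law. Thus it is a maximum of affine functions of $x$, and is convex. It is coercive because $\Psi(u)\ge c\min\{u,1-u\}$ implies $\Phi\ge c\,\E|X|$.

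Let $\varrho_i(t)=\frac12(\varrho(t-x_i)-\varrho(t+x_i))$, so that $\partial_iF=\varrho_i/d$. Then
\begin{equation}\label{eq:der}
\begin{aligned}
 \partial_i\Phi&=\frac1d\E Y(x_i+\zeta),\\
 \partial_{ij}\Phi&=\frac{\delta_{ij}}d\E Y'(x_i+\zeta)+\frac1{d^2}\int\Psi''(F)\varrho_i\varrho_j\,dt.
\end{aligned}
\end{equation}
The first formula reads $\xi\cdot\nabla\Phi=\E[\pm\xi_\iota Y(X)]$. With H\"older's inequality and $|Y|\le\Psi'(0)$, it gives all the gradient estimates.

In the second formula, the diagonal entries of the first matrix are at most $\Psi'(0)\|\varrho'\|_{L^1}/d$, and their sum is $\int Y'f=\mathcal D$. The other matrix is negative semidefinite, with trace $O(1/d)$. Finally, \eqref{eq:CS} is the Cauchy--Schwarz inequality followed by the substitution $u=F(t)$.
\end{proof}

\begin{proposition}\label{pr:prof}
Let $J(\Psi)=\int_0^1\sqrt{|\Psi''|\Psi}\,du$. If some profile satisfies
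\begin{equation}\label{eq:crit}
 m_qJ(\Psi)^2>\|\Psi'\|_{L^{q'}}^2,
\end{equation}
then $(K,1)$ loses labels for all large $d$.
\end{proposition}

\begin{proof}
Take $\Theta=\Phi$, so that $\Theta(0)\le\eta\Psi'(0)$. On $\{\Phi=1\}$, inequality \eqref{eq:CS} gives $\mathcal D\ge J(\Psi)^2$. Hence \eqref{eq:lux} is at least
$(1-\eta\Psi'(0))\sigma^2J(\Psi)^2-\|\Psi'\|_{L^{q'}}^2-O(1/d)$.
Choose $\eta$ small and then $d$ large.
\end{proof}

We may also allow $\Psi''$ to be unbounded near $0$, $\frac12$ and $1$, provided that $\Psi'$ is locally absolutely continuous on $(0,1)$ and belongs to $L^{q'}$. Indeed, approximate $|\Psi''|$ by an increasing sequence of continuous symmetric functions. The corresponding profiles satisfy $\Psi_k\uparrow\Psi$ and $|\Psi_k'|\uparrow|\Psi'|$, so \eqref{eq:crit} passes to $\Psi_k$ by monotone convergence.

\subsection{The choice of the profile}

\begin{lemma}\label{le:gamma}
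Condition \eqref{eq:crit} can be satisfied for every $q\in(2,\infty)$, and for every $q<2$ sufficiently close to $2$.
\end{lemma}

\begin{proof}
Let $\theta=1/q$, $0<a<1$, $b=a\theta/(1-\theta)$ and $\nu>b$. Put $U(y)=(1+y^{1/a})^{-\nu}$ and
\[
 I_s=\int_0^\infty-U'(y)y^s\,dy=\frac{\Gamma(1+sa)\Gamma(\nu-sa)}{\Gamma(\nu)}.
\]
Let $\Psi'$ be the decreasing rearrangement of a symmetric random variable with density $-U'(|y|)/(2I_{-1}|y|)$. At the point where $\Psi'=y>0$, we have $\Psi=U(y)/(2I_{-1})$, and $|\Psi''|$ is the reciprocal of the density. Therefore
\[
 J=\frac1{I_{-1}}\int_0^\infty\sqrt{-UU'/y}\,dy=\frac{\sqrt{\pi a\nu}\,\Gamma(\nu)}{I_{-1}\Gamma(\nu+\frac12)},
 \qquad\|\Psi'\|_{L^{q'}}=\Big(\frac{I_{q'-1}}{I_{-1}}\Big)^{1-\theta}.
\]
We need $\Lambda:=\log(\sqrt{m_q}\,J/\|\Psi'\|_{L^{q'}})>0$. With $g=\log\Gamma$, we have $\Lambda=\Lambda_1+\Lambda_2$, where
\begin{align*}
 \Lambda_1&=\tfrac12\log(\pi am_q)-\theta g(1-a)-(1-\theta)g(1+b),\\
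 \Lambda_2&=r(\nu)-\big[\theta g(\nu+a)+(1-\theta)g(\nu-b)-g(\nu)\big],\\
 r(\nu)&=\tfrac12\log\nu+g(\nu)-g(\nu+\tfrac12)=\int_0^\infty e^{-\nu s}\frac{\tanh(s/4)}{2s}\,ds.
\end{align*}

\emph{The range $3\le q<\infty$.} For fixed $a$ and $\nu$, the function $\Lambda$ is concave in $\theta$. Indeed, $\log\|\Psi'\|_{L^{q'}}$ is convex by H\"older's inequality, and the triplication formula gives
\[
 \frac{d^2}{d\theta^2}\log m_q=g''(\theta+\tfrac13)+g''(\theta+\tfrac23)-\frac2\theta
 =\int_0^\infty e^{-\theta s}\Big(\frac{s\cosh(s/6)}{\sinh(s/2)}-2\Big)ds<0.
\]
With $S(x)=\sin(\pi x)/(\pi x)$, the reflection formula yields
\[
 e^{2\Lambda}=
 \begin{cases}
 4am_q\,S(a)^{2\theta}S(b)^{2-2\theta},&\nu=1,\\[2pt]
 \frac{32}9am_q\big(\frac{S(a)}{1+a}\big)^{2\theta}\big(\frac{S(b)}{1-b}\big)^{2-2\theta},&\nu=2.
 \end{cases}
\]
Since $m_3=0.7764\ldots$, $m_5=0.6175\ldots$ and $m_q\to1/3$ as $q\to\infty$, we find the following values.
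\begin{center}
\begin{tabular}{ccccc}
\toprule
$(a,\nu)$&$(3/4,1)$&$(3/4,1)$&$(3/5,2)$&$(3/5,2)$\\
$\theta$&$0$&$1/5$&$1/5$&$1/3$\\
\midrule
$e^{2\Lambda}$&$1$&$1.042\ldots$&$1.014\ldots$&$1.007\ldots$\\
\bottomrule
\end{tabular}
\end{center}
By concavity, these two profiles cover $0<\theta\le1/3$.

\emph{The range $2<q\le3$.} Let $t=\frac12-\theta\in(0,\frac16]$, $a=\frac12+\frac t3$ and $\nu=\frac3{8t}$. Then
\[
 \beta:=\tfrac12-b=t\,\frac{5+2t}{3+6t}\in(0,\tfrac53t],\qquad\theta\tfrac t3+(1-\theta)\beta=t.
\]
Use $g(x)=g(x+1)-\log x$ at $x=\theta$ and $x=1-a$, and expand every gamma term of $\Lambda_1$ at $3/2$. The constant and linear terms of the expansions cancel, leaving
\begin{equation}\label{eq:series}
\begin{aligned}
 \Lambda_1={}&t\log(1-2t)+\tfrac12\log(1+\tfrac23t)+\theta\log(1-\tfrac23t)\\
 &+\sum_{k\ge2}c_k\Big[\frac{3^k-1}2t^k-\theta\Big(\frac t3\Big)^k-(1-\theta)\beta^k\Big].
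\end{aligned}
\end{equation}
Here $c_k=\frac1k\sum_{j\ge0}(j+\frac32)^{-k}$, so $c_2>0.4674$, $c_3>0.138$ and $c_4>0.058$.

The $k$th bracket is at least $(\frac{3^k-1}2-(\frac53)^{k-1})t^k>0$. This is more than $10t^3$ for $k=3$ and more than $35t^4$ for $k=4$. For $k=2$, the bracket equals
\[
 \Big(3-\frac49\cdot\frac{1-2t}{1+2t}\Big)t^2\ge\frac{23}9t^2+\frac43t^3.
\]
The first term in \eqref{eq:series} is at least $-2t^2-2t^3-3.6t^4$. The next two have sum at least $\frac49t^2+0.2t^3$. Altogether,
\begin{equation}\label{eq:L1}
 \Lambda_1\ge-0.362t^2+0.2t^3-1.6t^4.
\end{equation}

Put $x=1/(2\nu)=\frac43t\le\frac29$ and $\mu=4ab$. The bracket in $\Lambda_2$ equals $ab$ times the divided difference $g[\nu-b,\nu,\nu+a]$. As $g'''<0$ and $b\le\frac12\le a$, this divided difference is at most
\[
 g[\nu-\tfrac12,\nu,\nu+\tfrac12]=-4r(\nu)-2\log(1-x).
\]
We have $-\log(1-x)\le x+\frac12x^2+\frac5{12}x^3$ in this range. The inequality $\tanh s\ge s-s^3/3$ gives $r(\nu)\ge x/4-x^3/24$. Hence
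\[
 \Lambda_2\ge\frac{(1-\mu)x}4-\frac{x^3}{24}-\frac\mu4(x^2+x^3).
\]
Now
\[
 1-\mu=\frac83t-\frac{28}9t^2+\frac{64t^3}{9(1+2t)}\ge\frac83t-\frac{28}9t^2+\frac{16}3t^3\ge2t.
\]
Using the first lower bound in the first term and $\mu\le1-2t$ in the last, we get
$\Lambda_2\ge\frac49t^2-\frac{68}{81}t^3+\frac{80}{27}t^4$.
With \eqref{eq:L1},
\[
 \Lambda\ge t^2(0.082-0.64t+1.3t^2)>0.01t^2.
\]

\emph{Exponents slightly below $2$.} Let $t<0$, keep $a=\frac12+\frac t3$, and take $U(y)=(1-y^{1/a})_+^\nu$ with $\nu=\frac3{8|t|}$. The beta integrals are now
\[
 I_s=\frac{\Gamma(1+sa)\Gamma(\nu+1)}{\Gamma(\nu+1+sa)},\qquad
 I_{-1}J=\frac{\sqrt{\pi a\nu}\,\Gamma(\nu+\frac12)}{\Gamma(\nu+1)}.
\]
So $\Lambda_1$ is unchanged, and \eqref{eq:series} gives $\Lambda_1\ge-0.362t^2-O(|t|^3)$. Since $a-b=O(t)$, Stirling's expansion gives
\begin{align*}
 \Lambda_2&=-r(\nu)+\theta g(\nu+1-a)+(1-\theta)g(\nu+1+b)-g(\nu+1)\\
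 &=\frac{4ab-1}{8\nu}-\frac1{16\nu^2}+O(|t|^3)=\frac49t^2+O(|t|^3).
\end{align*}
Thus $\Lambda>0$ for small $|t|$.
\end{proof}

\subsection{The Manhattan distance}

Near $q=1$ we also use the second term of \eqref{eq:lux}. To make it positive, we combine two profiles, one of which essentially sees only the largest coordinates.

\begin{proof}[Proof of Theorem \ref{th:lq}(b)]
By Proposition \ref{pr:prof} and Lemma \ref{le:gamma}, it remains to treat $q$ equal or close to $1$. Note that $m_1=2$.

Let $\Psi_0(u)=\sin(\pi u)/\pi$ and $\Psi_1=\tau\tanh(\Psi_0/\tau)$. Since $2J(\Psi_0)^2=8/\pi^2>0.8$, we can fix $\tau>0$ so small that
\begin{equation}\label{eq:08}
 2\Big(\int_0^1\sqrt{|\Psi_0''|(\Psi_0-\Psi_1)}\,du\Big)^2>0.8.
\end{equation}
Both profiles have slope $1$ at $0$. The associated functions satisfy $h(\nabla\Phi_j)\le1$ and $c\Phi_0\le\Phi_1<\Phi_0$, where $c>0$ depends only on $\tau$.

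Take $\Theta=(\Phi_0^2+\Phi_1^2/4)^{1/2}$. On $\{\Theta=1\}$, with $v=\Phi_0\nabla\Phi_1-\Phi_1\nabla\Phi_0$,
\[
 y=\Phi_0\nabla\Phi_0+\tfrac14\Phi_1\nabla\Phi_1,\qquad
 H=\Phi_0D^2\Phi_0+\tfrac14\Phi_1D^2\Phi_1+\tfrac14v^{\otimes2}.
\]
We choose first a small $\lambda>0$, then $\eta$ and $q-1$ small, and finally $d$ large. Below, $o(1)$ denotes errors that become arbitrarily small under these choices, uniformly on $\{\Theta=1\}$. By Lemma \ref{le:lor}, the quantities $z-1$, $x\cdot v$, $|y|$ and $\lambda_{\max}(H)$ are $o(1)$. Also $\sigma^2=2+o(1)$, $\Phi_0\ge2/\sqrt5$ and
\[
 h(y)^2\le(\Phi_0+\tfrac14\Phi_1)^2=\tfrac54-\tfrac14(\Phi_0-\Phi_1)^2.
\]
Let $\mathcal D_0$ be the quantity $\mathcal D$ for $\Psi_0$. If $\mathcal D_0\ge1$, then \eqref{eq:lux} is at least $4/\sqrt5-5/4-o(1)>0$.

Suppose that $\mathcal D_0<1$. Let $\mathcal I$ index the $\lceil\lambda d\rceil$ largest $|x_i|$, and let $a=\min_{i\in\mathcal I}|x_i|$. Then $F(a+\eta)\le\lambda$. By the Cauchy--Schwarz inequality,
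\[
 \int_{F(a+\eta)}^{F(a-\eta)}\sqrt{|\Psi_0''|}\,du\le\sqrt{2\eta}.
\]
For small $\eta$, this forces $F(a-\eta)\le2\lambda$. Let $\xi^0\in K$ have coordinates $(d/|\mathcal I|)^{1/q}\operatorname{sign}x_i$ on $\mathcal I$ and $0$ elsewhere. By \eqref{eq:der},
\[
 \xi^0\cdot\nabla\Phi_j\ge\lambda^{1-1/q}\Psi_j'(2\lambda)=1-o(1),\qquad j=0,1.
\]
Every $\xi\in K(y)$ satisfies $\xi\cdot y\ge\xi^0\cdot y$ and $\xi\cdot\nabla\Phi_j\le1$. Both coefficients in $y$ are bounded below, so $\xi\cdot\nabla\Phi_j=1-o(1)$ for $j=0,1$. It follows that
\[
 H(P\xi,P\xi)\ge\tfrac14(v\cdot P\xi)^2=\tfrac14(\Phi_0-\Phi_1)^2-o(1).
\]

Put $s=1-\Phi_1/\Phi_0\in(0,1)$. By \eqref{eq:CS} and \eqref{eq:08}, $2\Phi_0\mathcal D_0\ge0.8/s$. Moreover,
\[
 (\Phi_0-\Phi_1)^2=\frac{s^2}{1+(1-s)^2/4}\ge s^2-\frac1{64}.
\]
By the arithmetic--geometric mean inequality, \eqref{eq:lux} is therefore at least
\[
 \frac{0.8}s+\frac{s^2}2-\frac1{128}-\frac54-o(1)
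 \ge3(0.08)^{1/3}-\frac{161}{128}-o(1)\ge0.03-o(1).
\]
This is positive, and Proposition \ref{pr:lose} completes the proof.
\end{proof}

\section{Conclusion}

Whether the simplified hypergraph Laplacian equation suppresses spikes depends on the shape of its hyperedges. In high dimensions the property is destroyed by common distances, and even by a perturbation of the Euclidean norm of size $C/d$. It is restored for every norm by taking the extrema over balls that are larger by the factor $13M$.

The exponents $q\in[q_1,q_2]$ remain open. We expect labels to be lost there as well, so that $q=2$ would be the only exponent that works in all dimensions. We have not estimated $d_0(q)$ for finite $q$, and we have treated only $p=2$ and uniformly distributed data.

\begin{thebibliography}{99}

\bibitem{ST}
D. Slep\v{c}ev and M. Thorpe. Analysis of $p$-Laplacian regularization in semisupervised learning. \emph{SIAM J. Math. Anal.}, 51:2085--2120, 2019.

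\bibitem{Hein}
M. Hein, S. Setzer, L. Jost, and S. S. Rangapuram. The total variation on hypergraphs -- learning on hypergraphs revisited. \emph{Adv. Neural Inf. Process. Syst.}, 26, 2013.

\bibitem{SB1}
K. Shi and M. Burger. Hypergraph $p$-Laplacian regularization on point clouds for data interpolation. arXiv:2405.01109, 2024.

\bibitem{SB}
K. Shi and M. Burger. Hypergraph $p$-Laplacian equations for data interpolation and semi-supervised learning. arXiv:2411.12601, 2024.

\bibitem{Shi}
K. Shi. Continuum limit of hypergraph $p$-Laplacian equations on point clouds. arXiv:2601.16063, 2026.

\bibitem{PS}
Y. Peres and S. Sheffield. Tug-of-war with noise: a game-theoretic view of the $p$-Laplacian. \emph{Duke Math. J.}, 145:91--120, 2008.

\bibitem{Calder}
J. Calder. The game theoretic $p$-Laplacian and semi-supervised learning with few labels. \emph{Nonlinearity}, 32:301--330, 2019.

\bibitem{GS}
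N. Garc\'ia Trillos and D. Slep\v{c}ev. On the rate of convergence of empirical measures in $\infty$-transportation distance. \emph{Canad. J. Math.}, 67:1358--1383, 2015.

\bibitem{AS}
S. N. Armstrong and C. K. Smart. An easy proof of Jensen's theorem on the uniqueness of infinity harmonic functions. \emph{Calc. Var. Partial Differential Equations}, 37:381--384, 2010.

\bibitem{LPS}
H. Luiro, M. Parviainen, and E. Saksman. Harnack's inequality for $p$-harmonic functions via stochastic games. \emph{Comm. Partial Differential Equations}, 38:1985--2003, 2013.

\bibitem{BS}
G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Anal.}, 4:271--283, 1991.

\bibitem{Biz}
P. Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458, 2026.

\bibitem{LS}
W. V. Li and Q.-M. Shao. Capture time of Brownian pursuits. \emph{Probab. Theory Related Fields}, 121:30--48, 2001.

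\bibitem{RT}
J. Ratzkin and A. Treibergs. A capture problem in Brownian motion and eigenvalues of spherical domains. \emph{Trans. Amer. Math. Soc.}, 361:391--405, 2009.

\bibitem{Eh}
A. Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.}, 53:281--301, 1983.

\bibitem{Ch}
I. Chavel. \emph{Eigenvalues in Riemannian Geometry}. Academic Press, 1984.

\end{thebibliography}

\end{document}
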